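\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prot}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Self-Stabilizing Bit-Dissemination by Passive, Asynchronous,\\ Size-Oblivious Agents Has Time Exponent $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the self-stabilizing bit-dissemination problem, $n$ agents start from arbitrary states and must settle on the binary opinion of a single source, which they cannot identify. Communication is passive: an agent learns nothing but the opinions of a few random agents. Almost-linear lower bounds are known for agents without memory.
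We determine the time exponent of the problem for agents with \emph{unlimited} memory, under two assumptions: agents are activated one at a time in random order, and the protocol, including its sample size, does not depend on~$n$.
For every $\eps>0$, each such protocol needs $n^{1/4-\eps}$ parallel rounds from some initial configuration, with high probability. Conversely, we give such a protocol, using unbounded counters, that converges from every configuration within $n^{1/4+\eps}$ parallel rounds with high probability.
The lower bound also holds for agents that know~$n$, if their number of states, their sample size and their number of fair coin tosses per activation are bounded.
It follows from a dichotomy. Either a protocol needs exponential time to eliminate a small minority, or it admits a wrong consensus in which the source goes unnoticed for a polynomial time.
\end{abstract}

\section{Introduction}

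A group that relies on one informed member has two conflicting needs. It must suppress dissent in order to agree. It must also amplify dissent, since a lone dissenter may be the one who is right. The \emph{bit-dissemination} problem~\cite{BKN} isolates this conflict. It is sharpest under \emph{passive} communication~\cite{KV}, a model motivated by animal groups, in which an individual can see what others have decided but receives no other signal.

Two further restrictions are natural for such groups. Their members do not act in lockstep, and their behavior is not tuned to the size of the group. In this paper we impose these two restrictions, and we place no limit on what an individual can remember or compute.

\paragraph*{Informal description of the problem.}
Each of $n$ agents has a private state and a visible binary opinion. The opinion of one agent, the \emph{source}, never changes and is called \emph{correct}. When another agent is activated, it sees the opinions of $\ell$ random agents and updates its state. An adversary chooses the initial states and the correct opinion, and all agents must come to hold that opinion permanently. In the \emph{parallel} setting all agents are activated together. In the \emph{sequential} setting they are activated one at a time at random, and $n$ activations count as one parallel round.

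\paragraph*{Previous works.}
Several fast protocols are known in the parallel setting. Korman and Vacus~\cite{KV} obtain $O(\log^{5/2}n)$ rounds with $\Theta(\log n)$ samples and $O(\log\log n)$ bits of memory. The memory-less minority dynamics takes poly-logarithmic time with $\Omega(\sqrt{n\log n})$ samples~\cite{minority}, and also with suitably chosen poly-logarithmic sample sizes~\cite{GLSZ}. All of these protocols depend on~$n$. D'Archivio and Vacus~\cite{DV} point out that such a dependence is often unrealistic. They prove that memory-less protocols with constant sample size need $n^{1-\eps}$ rounds, and they ask for an extension to agents with some memory.

Less is known in the sequential setting. Becchetti et al.~\cite{memory} prove that memory-less protocols need $\Omega(n)$ parallel rounds in expectation, and that the Voter dynamics nearly matches this bound. They also report simulations of a protocol with memory that appears to take poly-logarithmic time. That protocol is again tuned to~$n$. This leaves the following question.

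\begin{center}
\textit{How much can memory speed up bit-dissemination, \\ when agents are asynchronous and know nothing about the size of the population?}
\end{center}

\subsection{Problem Definition}\label{sec:def}

A \emph{protocol} $\prot$ consists of a sample size $\ell\ge1$, a finite or countable set $Q$ of states, a surjective opinion map $\chi:Q\to\{0,1\}$, and stochastic matrices $K_0,\dots,K_\ell$ on~$Q$. None of these depends on~$n$. This is what we mean by \emph{size-oblivious}.

Agent~$1$ is the source and always has opinion $z\in\{0,1\}$. Each of the other $m:=n-1$ agents has a state $q\in Q$, shows the opinion $\chi(q)$, and is activated at the points of its own rate-$1$ Poisson process. An activation has two steps.
\begin{enumerate}
\item The agent draws $\ell$ of the $n$ agents, uniformly and with replacement, and learns the number $k$ of draws with opinion~$1$.
\item It moves from its state $q$ to the state $q'$ with probability $K_k(q,q')$.
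\end{enumerate}
This is the sequential setting in continuous time. The number of activations up to time $t$ is Poisson with mean $mt$, so our bounds hold equally when time is counted in parallel rounds.

A \emph{configuration} $C$ specifies $z$ and all the states. Let $X_t$ be the number of agents with opinion~$1$ at time~$t$. The \emph{convergence time} from $C$ is
\[
\tau_n(\prot,C):=\inf\{t\ge0 : X_s=nz \text{ for all } s\ge t\}.
\]
An event holds \emph{with high probability} (w.h.p.) if it has probability $1-n^{-\Omega(1)}$.

\subsection{Our Results}

Our main result is a polynomial lower bound that holds for any amount of memory.

\begin{theorem}\label{thm:lower}
In the sequential setting, for every size-oblivious protocol $\prot$ and every $\eps>0$, there are configurations $C_n$ such that
\[
\Pr\big[\tau_n(\prot,C_n)<n^{1/4-\eps}\big]\le n^{-\Omega(1)}.
\]
\end{theorem}

The exponent cannot be improved.

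\begin{theorem}\label{thm:upper}
There is a size-oblivious protocol $\prot^\star$, with countably many states, such that in the sequential setting, for every $\eps>0$, every large enough $n$ and every configuration $C$,
\[
\Pr\big[\tau_n(\prot^\star,C)\le n^{1/4+\eps}\big]\ge1-1/n.
\]
\end{theorem}

We are not aware of an earlier super-logarithmic lower bound for the noiseless single-source problem that allows unlimited memory. Theorem~\ref{thm:lower} also separates passive from active communication. When agents can see each other's states, the constant-state protocol of Dudek and Kosowski~\cite{DK} broadcasts in $O(\log^2n)$ parallel rounds, asynchronously and without knowledge of~$n$. The proof of Theorem~\ref{thm:lower} has two further consequences.

\begin{corollary}\label{cor}
In the sequential setting, the following hold for every $\eps\in(0,1/4)$.
\begin{itemize}
\item[(a)] Theorem~\ref{thm:lower} remains true for protocols $\prot_n$ that depend on $n$, provided that the number of states and the sample size are bounded, and that all transition probabilities are multiples of $2^{-b}$ for a fixed~$b$.
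\item[(b)] There is $n_0=n_0(\ell,\eps)$ with the following property. Suppose that for one size $n\ge n_0$, a protocol with sample size $\ell$ converges from every configuration in time less than $n^{1/4-\eps}$ with probability at least $1/2$. Then on $N\to\infty$ agents, the same protocol needs time $e^{\Omega(N)}$ w.h.p.\ from some configuration. The implied constant depends on $n$ and~$\ell$.
\end{itemize}
\end{corollary}

The proof in~\cite{DV} uses the sign of a characteristic polynomial to decide which correct opinion makes a protocol slow. With memory, the number of agents holding each opinion no longer determines the dynamics, and we use a \emph{reproduction number} instead. It measures how much dissent is caused by one observation of dissent, in an almost unanimous population. When the dissenting fraction first falls to a given small value, this number cannot be much larger than~$1$. Asynchrony forces the population to have spent a long time close to unanimity by then, and during that time the agents' private clocks have drifted apart. Hence the reproduction number is almost constant over a long period. The distribution of states at the start of this period is what we call a \emph{trap}. The adversary can plant it in a much smaller population whose source has the opposite opinion.

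The exponent $1/4$ has a simple heuristic explanation. In a trap with reproduction number~$1$, the source sustains about $t$ dissenters at time $t$, so about $t^2$ agents have seen dissent. The trap says nothing about how agents react to seeing dissent \emph{twice}, but such agents only appear when $t^2$ reaches the birthday bound $\sqrt n$. The protocol $\prot^\star$ follows this picture. Its reproduction number increases to~$1$, slowly enough for a correct consensus to be completed, and an agent that sees dissent twice raises an alarm.

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:main}, using a result from Section~\ref{sec:trap}. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}.

\subsection{Other Related Works}

If messages may differ from opinions, synchronous bit-dissemination can be solved by clock synchronization~\cite{BKN,BGS}. If observations are noisy, polynomial lower bounds hold regardless of memory~\cite{BFKN}. The minority dynamics with small samples and no source is analysed in~\cite{BGGR,GLSZ}. In population protocols, size-obliviousness is known to obstruct termination~\cite{DE}, and Dudek and Kosowski~\cite{DK} show that fast constant-state source detection requires non-stationary behavior, such as oscillations.

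Several of our ingredients come from elsewhere. The reproduction number and its renewal equation go back to Kermack and McKendrick~\cite{KM}. Sweeping through the possible outcomes until the source stops the sweep is the principle of~\cite{DK,KV}. The sweep in $\prot^\star$ is a relaxation oscillation, driven by a slow variable as in~\cite{FH}. Voter dynamics with age-dependent copying probabilities have been studied in physics~\cite{STS}. To leave an unstable equilibrium we compare the process with a slightly perturbed copy, following an idea of Chatterjee~\cite{Ch}.

\section{Preliminaries}

Let $p_t:=X_t/n$, and let $\mu_t$ be the empirical distribution of the states of the non-source agents. Distributions on $Q$ are row vectors and functions on $Q$ are column vectors, so that $X_t=z+m\,\mu_t\chi$. The \emph{drift} of a process $Y_t$ is its instantaneous expected rate of change given the past. Its \emph{noise} is the martingale obtained by subtracting the integrated drift from $Y_t-Y_0$. Appendix~\ref{app:tools} states the concentration bounds that we use. Throughout, $n$ is large enough.

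An activated agent moves according to $K(p_t)$, where $K(p):=\sum_k\binom\ell kp^k(1-p)^{\ell-k}K_k$. Separating the terms with $k\ge2$ gives, for every $\phi:Q\to[0,1]$,
\begin{equation}\label{eq:linear}
\big|(K(p)-K_0)\phi-\ell p\,(K_1-K_0)\phi\big|\le2\ell^2p^2 .
\end{equation}
An agent that only ever sees opinion~$0$ follows the semigroup
\[
P_t:=e^{t(K_0-I)}=\sum_{j\ge0}e^{-t}\frac{t^j}{j!}K_0^j .
\]
For fixed $t$, the process $s\mapsto\mu_sP_{t-s}\phi$ has drift $\mu_s(K(p_s)-K_0)P_{t-s}\phi$. Hence, for $r\le t$,
\begin{equation}\label{eq:duhamel}
\mu_t\phi=\mu_rP_{t-r}\phi+\int_r^t\mu_s\big(K(p_s)-K_0\big)P_{t-s}\phi\,ds+\Delta(r,t,\phi),
\end{equation}
where $\Delta(r,t,\phi)$ is the noise over $[r,t]$ of a process that jumps by at most $1/m$, at rate at most~$m$.

The next proposition expresses that an isolated agent cannot keep exact time, whatever its memory.

\begin{proposition}\label{prop:blur}
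For every distribution $\mu$, every $\phi:Q\to[0,1]$, and all $a\ge1$, $d\ge0$,
\[
\textup{(i)}\quad|\mu P_{a+d}\phi-\mu P_a\phi|\le d/\sqrt a,\qquad\qquad
\textup{(ii)}\quad\mu P_aK_0\phi\le\sqrt{2\,\mu P_a\phi}.
\]
\end{proposition}
\begin{proof}
The relative entropy of $\mathrm{Poisson}(a+d)$ with respect to $\mathrm{Poisson}(a)$ is $(a+d)\ln(1+d/a)-d\le d^2/a$, so (i) follows from Pinsker's inequality. For (ii), let $N\sim\mathrm{Poisson}(a)$. Then $\mu P_aK_0\phi=\E[(N/a)\,\mu K_0^N\phi]$ and $\E[(N/a)^2]\le2$, and we apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{definition}
The \emph{reproduction number} of a distribution $\nu$ at time $t$ is
\[
R_\nu(t):=\ell\int_0^t\nu P_sK_1P_{t-s}\chi\,ds .
\]
For $T,\eta>0$, we call $\nu$ a \emph{$(T,\eta)$-trap} if $\nu P_t\chi\le\eta$ and $R_\nu(t)\le1+\eta$ for all $t\le T$.
\end{definition}

The integrand is the probability that an agent started from $\nu$ shows opinion~$1$ at time $t$, if the only~$1$ it sees is at time~$s$. Note that the definition does not involve~$n$.

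\section{An Intermediate Result on Traps}\label{sec:trap}

We show that a protocol without traps cannot get rid of a small minority.

\begin{theorem}\label{thm:notrap}
Suppose that $\prot$ has no $(T,\eta)$-trap, for some $T,\eta>0$. Then there are $\beta,c>0$, depending only on $T,\eta,\ell$, such that the following holds. If $z=0$ and all non-source agents start with opinion~$1$, then with probability at least $1-e^{-cn}$ we have $\mu_t\chi>\beta$ for all $t\le e^{cn}$.
\end{theorem}
\begin{proof}
Fix $W\ge T+1$ such that $\ell T^2/\sqrt{W-T}\le\eta/2$. The constant $\beta$ will be chosen small. In this proof, the constants in $O(\cdot)$ depend only on $\ell$ and~$W$. Let
\[
\Phi:=\{\chi\}\cup\{K_jP_u\chi : j\in\{0,1\},\ 0\le u\le W\}.
\]

\begin{claim}\label{cl:lln}
For every $\beta>0$ there is $c>0$ such that, with probability at least $1-e^{-cn}$, for all $\phi\in\Phi$ and all $r\le t\le e^{cn}$ with $t-r\le W$,
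\[
|\Delta(r,t,\phi)|\le\beta^2\qquad\text{and}\qquad\mu_r\chi\le\mu_t\chi+\int_r^t\mu_s\chi\,ds+\beta^2 .
\]
\end{claim}
\begin{proof}
The drift of $\mu_s\chi$ is at least $-\mu_s\chi$, so both inequalities follow from bounds on a noise term. For fixed $r,t,\phi$, Theorem~\ref{thm:freedman} bounds each noise term by $\beta^2/2$, except with probability $e^{-\Omega(n)}$. Apply this with $r,t,u$ on a grid of constant mesh~$g$. Each cell of the time grid contains at most $2gm$ activations, except with probability $e^{-\Omega(n)}$. Moreover, $u\mapsto P_u\phi$ is $1$-Lipschitz in the supremum norm. Hence rounding $r,t,u$ to the grid changes each noise term by $O(g)$, which is at most $\beta^2/2$ for small~$g$. A union bound concludes, if $c$ is small enough.
\end{proof}

Assume the event of Claim~\ref{cl:lln}. Let $t^*$ be the first time at which $\mu_t\chi\le\beta$, and suppose that $t^*\le e^{cn}$. We will construct a trap.

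By Gr\"onwall's inequality, applied backward from $t^*$, we have $\mu_s\chi\le2\beta e^W$ whenever $0\le t^*-s\le W$. Since $\mu_0\chi=1$, this forces $t^*>W$ when $\beta$ is small. Let $r:=t^*-W$ and $\mu:=\mu_r$. Then
\begin{equation}\label{eq:window}
\tfrac mn\,\beta\le p_{r+s}=O(\beta)\qquad(0\le s<W).
\end{equation}
By \eqref{eq:linear} and \eqref{eq:duhamel}, it follows that
\begin{equation}\label{eq:isolated}
\mu_{r+s}\phi=\mu P_s\phi+O(\beta)\qquad(\phi\in\Phi,\ 0\le s\le W).
\end{equation}
In particular $\mu P_s\chi=O(\beta)$ for $s\le W$, and so $\mu P_WK_0\chi=O(\sqrt\beta)$ by Proposition~\ref{prop:blur}(ii). We now apply \eqref{eq:duhamel} to $\chi$ on $[r,t^*]$ and drop its first term. Using \eqref{eq:linear}, \eqref{eq:window}, \eqref{eq:isolated} and the fact that $K_0$ commutes with $P_s$, we get
\begin{align*}
\beta\ \ge\ \mu_{t^*}\chi
&\ \ge\ \int_0^W\ell\,p_{r+s}\,\big(\mu P_sK_1P_{W-s}\chi-\mu P_WK_0\chi\big)\,ds-O(\beta^2)\\
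&\ \ge\ \tfrac mn\,\beta\,R_\mu(W)-O(\beta^{3/2}).
\end{align*}
Thus, for $\beta$ small and $n$ large, $R_\mu(W)\le1+\eta/2$, and $\mu P_s\chi\le\eta$ for all $s\le W$.

Let $\nu:=\mu P_{W-T}$ and $t\le T$. Then $\nu P_t\chi\le\eta$. By Proposition~\ref{prop:blur}(i),
\begin{align*}
R_\nu(t)=\ell\int_0^t\mu P_{W-T+s}K_1P_{t-s}\chi\,ds
&\le\ell\int_0^t\mu P_{W-t+s}K_1P_{t-s}\chi\,ds+\frac{\ell T^2}{\sqrt{W-T}}\\
&\le R_\mu(W)+\eta/2\ \le\ 1+\eta .
\end{align*}
So $\nu$ is a $(T,\eta)$-trap. This contradiction proves Theorem~\ref{thm:notrap}.
\end{proof}

\section{The Main Proof}\label{sec:main}

\subsection{A Trap Hides the Source}

\begin{lemma}\label{lem:trap}
Let $\eps\in(0,1/4)$ and $T:=n^{1/4-\eps}$, and suppose that $\prot$ has a $(T,1/n)$-trap $\nu$. Then some configuration $C$ with $z=1$ satisfies $\Pr[\tau_n(\prot,C)<T]=O(n^{-3\eps})$. The implied constant depends only on $\ell$ and~$\eps$.
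\end{lemma}
\begin{proof}
Let $z=1$ and draw the initial states independently from~$\nu$. It suffices to prove the bound on average over this choice.

Give each non-source agent a \emph{shadow}, which has the same initial state and the same activation times, but always moves according to~$K_0$. We couple them so that they agree until the agent first sees a~$1$. The shadows are independent, and each has law $\nu P_t$ at time~$t$. Call an agent \emph{touched} once it has seen a~$1$ or its shadow has had opinion~$1$. If $H_t$ is the number of touched agents, then $X_t\le1+H_t$. Define
\[
M:=\lceil n^{1/2+\eps}\rceil,\qquad\sigma:=\inf\{t:H_t\ge M\},\qquad x(t):=\E[X_t\ind_{t<\sigma}].
\]

\begin{claim}\label{cl:volterra}
For every $t\le T$, $x(t)\le24(1+\ell t)$.
\end{claim}
\begin{proof}
Stop the non-negative process $s\mapsto\mu_sP_{t-s}\chi$ at $t\wedge\sigma$. Before $\sigma$ we have $p_s\le M/n$, so \eqref{eq:linear} gives
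\[
x(t)\le1+m\,\nu P_t\chi+\E\int_0^t\ind_{s<\sigma}\,\ell X_s\Big(\mu_sK_1P_{t-s}\chi+\frac{2\ell M}n\Big)ds .
\]
Before $\sigma$, fewer than $M$ agents differ from their shadows. By Hoeffding's bound for the shadows, for each $s$, the event that $s<\sigma$ and
$\mu_sK_1P_{t-s}\chi>\nu P_sK_1P_{t-s}\chi+2M/m$
has probability at most $e^{-2M^2/m}$. These events contribute less than $1$ to the integral, and $m\,\nu P_t\chi\le1$. Therefore
\begin{equation}\label{eq:volterra}
x(t)\le3+\int_0^tb(s,t)\,x(s)\,ds,\qquad b(s,t):=\ell\Big(\nu P_sK_1P_{t-s}\chi+\frac{4\ell M}m\Big)\in[0,2\ell].
\end{equation}
Let $\rho:=\int_0^tb(s,t)\,ds$. Since $\nu$ is a trap, $\rho\le1+1/n+O(TM/n)=1+o(1/T)$. Since $b\le2\ell$, we also have $\int_0^t(t-s)\,b(s,t)\,ds\ge\rho^2/(4\ell)$. Hence $\psi(t):=1+\ell t$ satisfies
\[
\int_0^tb(s,t)\,\psi(s)\,ds\le\rho\,\psi(t)-\rho^2/4\le\psi(t)-1/8,
\]
where we used that the middle expression increases with $\rho$ on $[0,2]$. Let $G:=\sup_{t\le T}x(t)/\psi(t)$, which is finite. By \eqref{eq:volterra}, $x(t)\le G\psi(t)-(G/8-3)$ for all $t\le T$. If $G>24$, this contradicts the definition of~$G$.
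\end{proof}

Samples containing a~$1$ occur at total rate at most $\ell X_s$. The probability that a given shadow has opinion~$1$ at some time in $[0,T]$ is at most
\[
\nu\chi+\int_0^T\nu P_sK_0\chi\,ds=\nu P_T\chi+\int_0^T\nu P_s\chi\,ds\le\frac{1+T}n .
\]
Thus $\E[H_{T\wedge\sigma}]\le\ell\int_0^Tx(s)\,ds+1+T=O(T^2)$ by Claim~\ref{cl:volterra}. By Markov's inequality, $\Pr[\sigma\le T]=O(T^2/M)=O(n^{-3\eps})$. If $\sigma>T$, then $X_T\le M<n$, and the convergence time is at least~$T$.
\end{proof}

\subsection{General Case}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\eps<1/4$. If $\prot$ has a $(T,\eta)$-trap for all $T,\eta>0$, then Lemma~\ref{lem:trap} applies to every~$n$. Otherwise Theorem~\ref{thm:notrap} applies, and gives an exponential lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (a), the $\prot_n$ range over a finite set of protocols, up to renaming states, and we apply Theorem~\ref{thm:lower} to each of them. In (b), Lemma~\ref{lem:trap} shows that there is no $(n^{1/4-\eps},1/n)$-trap if $n_0$ is large enough. We then apply Theorem~\ref{thm:notrap} to $N$ agents.
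\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}

\subsection{The Protocol}

The protocol $\prot^\star$ has three constant parameters: a large integer $A$, a small probability $\gamma$, and a large odd sample size~$\ell$. The analysis uses one more large constant~$\Lambda$. We fix them in the order $A,\Lambda,\gamma,\ell$, each large (or small) enough given the previous ones. From now on, $c$ and $C$ denote positive absolute constants, which may change from line to line.

Besides its opinion, an agent stores a \emph{preference} $\pi\in\{0,1\}$, a \emph{home} $h\in\{0,1\}$, an integer \emph{age} $a$, and two integer \emph{records} $d_1,d_2$, with $0\le d_2\le d_1\le a$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Protocol $\prot^\star$.} Let $\hat p:=k/\ell$, and let $y$ be a uniformly random opinion from the sample.
\begin{enumerate}
\item If the majority opinion of the sample is not $h$, set $h\leftarrow1-h$ and $a,d_1,d_2\leftarrow0$.
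\item Set $a\leftarrow a+1$. If $y\ne h$, set $(d_1,d_2)\leftarrow(a,d_1)$.
\item Choose the new opinion by the first rule that applies.
\begin{itemize}
\item If $\frac14\le\hat p\le\frac34$, adopt $1$ with probability $\hat p+\frac18(\hat p-\frac12)+\frac14(\pi-\frac12)$, and $0$ otherwise.
\item If $d_2\ge\max\{A,a/2\}$, adopt $1-h$ (the \emph{alarm}).
\item Adopt $h$ with probability $\min\{1,A/a\}$, and $y$ otherwise.
\end{itemize}
\item With probability $\gamma$, set $\pi\leftarrow1-y$.
\end{enumerate}
\end{minipage}}
\end{center}

The first rule of Step~3 carries the population from one side to the other. The third rule makes a minority decay polynomially in time. The alarm fires when dissent has been seen twice in the second half of the agent's stay at its current home.

The protocol treats the two opinions symmetrically, so each statement below also holds with the opinions exchanged. Call a configuration \emph{final} if all opinions equal $z$, and no agent would change its opinion on a sample containing only~$z$. Such a sample cannot increase $d_2$, and it increases $a$ unless it resets the records. Hence a final configuration remains final.

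\subsection{Drifts}

We attach independent uniform variables $U_1,\dots,U_\ell\in[0,1]$ to each activation, together with those needed in Steps 3 and~4. The $j$-th sampled opinion is $1$ if $U_j$ is at most the current value of $p$, and $y$ is the first sampled opinion. This gives the right law. Events that depend only on the activation times and the uniform variables of one agent are independent across agents, so Chernoff bounds apply to them.

Call a sample \emph{low} if $\hat p<1/4$, \emph{high} if $\hat p>3/4$, and \emph{mixed} otherwise. There is $\delta=\delta(\ell)$, exponentially small in $\ell$, such that
\[
\Pr[|\hat p-p|>0.01]\le\delta,\qquad
\Pr[\hat p\ge\tfrac14]\le\delta p^2\ \text{ if }p\le0.2,\qquad
\Pr[\hat p>\tfrac12]\le\delta p^2\ \text{ if }p\le0.35 .
\]
The first bound is Hoeffding's. For the other two, the Chernoff bound has the form $f(p)^\ell$, where $f(p)\le1-c$ and $f(p)^8\le Cp^2$ in the given range.

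Consider an activation of a uniformly random non-source agent at time $t$, and define
\begin{itemize}
\item $v_t$: the probability that its preference is $1$, minus $1/2$;
\item $\alpha_t$: the probability that it adopts $1$, given a low sample with $y=0$;
\item $\kappa_t$: the probability that it adopts $0$, given a low sample with $y=1$;
\item $F_t$: the expectation of its new opinion minus~$y$.
\end{itemize}
The drift of $X$ is then $mF+z-p$, and the drift of $v$ is $\gamma(\frac12-p-v)$.

\begin{proposition}\label{prop:drift}
In every configuration, the following hold.
\begin{itemize}
\item[(i)] If $0.27\le p\le0.73$, then $|F-\frac18(p-\frac12+2v)|\le C\delta$.
\item[(ii)] If $p\le0.35$ and $v\ge0.14$, then $F\ge\alpha/400-\kappa p-\delta p^2$.
\item[(iii)] If $p\le0.66$, $v\le-0.09$ and $\kappa\ge1/2$, then $F\le\alpha-p/800+C\delta$.
\item[(iv)] If $p\le0.2$, then $F\le\alpha-\kappa p+2\delta p^2$.
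\end{itemize}
\end{proposition}
\begin{proof}
Since $\E[y\mid\hat p]=\hat p$, up to an error of at most $\Pr[\text{high}]$ the quantity $F$ equals
\[
\alpha\,\Pr[\text{low},y=0]-\kappa\,\Pr[\text{low},y=1]+\tfrac18\E\big[(\hat p-\tfrac12+2v)\ind_{\text{mixed}}\big].
\]
In (i), the sample is mixed with probability at least $1-\delta$. In (ii), the first term is at least $\frac34\alpha\Pr[\text{low}]$ and the last is at least $\Pr[\text{mixed}]/300$. In (iii), $\hat p\le0.67$ with probability at least $1-\delta$, so the last term is at most $-\Pr[\text{mixed}]/800+C\delta$; moreover $\Pr[\text{low},y=1]+\Pr[\text{mixed}]\ge p-\delta$. In (iv), the sample is low with probability at least $1-\delta p^2$.
\end{proof}

\begin{proposition}\label{prop:noise}
W.h.p., the noises of $p$ and $v$ stay below $n^{-1/4}$ in absolute value up to time $n^{1/3}$, and for all $r\le t\le n^{1/3}$,
\begin{equation}\label{eq:fine}
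|X_t-X_r-I|\le\frac{|I|}2+(\ln n)^5\Big(1+\int_r^tX_s\,ds\Big)^{1/2},
\end{equation}
where $I$ is the integral of the drift of $X$ over $[r,t]$.
\end{proposition}
\begin{proof}
The first part follows from Theorem~\ref{thm:freedman}. For the second, $X_t-X_r$ is the number of activations that end with opinion~$1$, minus the number that start with opinion~$1$. The integrated intensities of these two counts are $S+I$ and $S$, for some $S\le\int_r^tX_s\,ds$. By Theorem~\ref{thm:timechange}, each count is a time-changed unit Poisson process. W.h.p., such a process deviates from its mean by at most $(\ln n)^2\sqrt{1+\lambda}$ on every interval of length $\lambda$ inside $[0,n^2]$. So the left side of \eqref{eq:fine} is at most $2(\ln n)^2\sqrt{1+S+|I|}$, which is at most the right side.
\end{proof}

\subsection{Phases}

When no phase is in progress, a \emph{$0$-phase} begins as soon as $p\le0.28$. It ends when $p\ge0.35$. Symmetrically, a \emph{$1$-phase} begins when $p\ge0.72$ and ends when $p\le0.65$. The following lemma is proved in Appendix~\ref{app:escape}.

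\begin{lemma}\label{lem:escape}
From any configuration, a phase begins by time $\ln^2n$ with probability at least $1/3$.
\end{lemma}

An agent that misses a whole $1$-phase keeps its home~$0$ and its age, and may later raise a false alarm. We need such agents to be rare. Call a configuration \emph{$D$-ready} if $p\le0.65$, $v\le-0.099$, and for every integer $1\le i\le D$, at most $C_0ne^{-c_0i}$ agents have home~$0$ and age at least~$i$. The absolute constants $C_0,c_0$ are fixed in the next proof.

\begin{lemma}\label{lem:phases}
From any configuration, w.h.p., the following hold up to time $n^{1/3}$.
\begin{itemize}
\item[(a)] When a $0$-phase ends, $v\ge0.099$. The next phase is a $1$-phase and begins within time $200$.
\item[(b)] Every phase except the first lasts at least $D_0:=1/(10\gamma)$.
\item[(c)] Once a $0$-phase has lasted $10/\gamma$, we have $v\ge0.14$ until it ends.
\item[(d)] For $D_0\le D\le\ln^2n$, if a $1$-phase of length at least $D$ ends, it does so in a $D$-ready configuration.
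\end{itemize}
\end{lemma}
\begin{proof}
Assume the event of Proposition~\ref{prop:noise}.

(a) During the phase, $p$ crosses $[0.28,0.29]$ upward. In this interval its drift is negative whenever $v\le0.1$, by Proposition~\ref{prop:drift}(i). So $v>0.1$ at some time of the phase. Throughout the phase, the drift of $v$ is at least $\gamma(0.15-v)$. Hence $v\ge0.099$ at its end, and $v\ge0.09$ for $200$ more time units. During that time, $p$ has drift at least $0.002$ on $[0.34,0.73]$. It therefore stays above $0.34$ and reaches $0.72$.

(b) By (a) and its mirror image, $|v|\ge0.09$ both when such a phase begins and when it ends, with opposite signs. The drift of $v$ is at most $\gamma$ in absolute value.

(c) This follows from the drift bound $\gamma(0.15-v)$.

(d) For integers $1\le i\le\ln^2n$ and $i/4\le t\le n^{1/3}$, call an agent \emph{$(t,i)$-bad} in either of two cases: it has at least $i$ activations in $[t-i/4,t+1]$, or it has no activation in $[t-i/4,t]$ for which most $U_j$ are at most $0.65$. This has probability at most $C_1e^{-2c_0i}$, for absolute constants $C_1\ge1$ and $c_0>0$. Let $C_0:=6C_1$. The probability that more than $C_0ne^{-c_0i}$ agents are $(t,i)$-bad is at most $(\ln^2n)/n$. This follows from the Chernoff bound if $C_0ne^{-c_0i}\ge\ln^2n$, and from Markov's inequality otherwise. So w.h.p.\ it happens for no pair $(t,i)$.

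Suppose that a $1$-phase of length at least $D\ge i$ ends in $[t,t+1)$. An agent that is not $(t,i)$-bad had home~$1$ at some time in $[t-i/4,t]$. At the end of the phase it thus has home~$1$ or age less than~$i$. The condition on $v$ is the mirror image of~(a).
\end{proof}

\subsection{Persistent Dissent Ends a Phase}

Fix $\eps\in(0,1/50)$, and let $T:=n^{1/4+2\eps}$ and $\theta_0:=n^{-3/4+\eps}$.

\begin{lemma}\label{lem:short}
Let a $0$-phase begin at time $0$, in any configuration and with any $z$. W.h.p., by time $4T$ the phase has ended or the configuration is final.
\end{lemma}
\begin{proof}
We work on the events of Proposition~\ref{prop:noise} and Lemma~\ref{lem:phases}. If the phase covers $[0,4T]$, then $p<0.35$ and $v\ge0.14$ on $[T/4,4T]$.

We first show that old agents hardly suppress dissent. Consider an integer time $t$ and parameters $\theta\le1$ and $L\in[\Lambda,T]$ with $\theta L\le\Lambda$. Call an activation \emph{risky} if most of its $U_j$ are at most $\min\{2\theta,0.35\}$. An agent has risky activations at rate at most $4\delta\theta^2$. Call an agent \emph{regular} if it has
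\begin{enumerate}
\item no risky activation in $[t-L,t+L]$,
\item at least $L/2$ activations in $[t-L,t-1]$, and
\item at most $L/2-1$ activations in $[t,t+L/4]$.
\end{enumerate}
An agent is irregular with probability at most $8\delta\theta^2L+Ce^{-cL}\le1/L$. So at most $2m/L$ agents are irregular, except with probability $\exp(-n^{\Omega(1)})$. We may assume this for all the polynomially many triples $(t,\theta,L)$ used below.

Suppose that $p\le\min\{2\theta,0.35\}$ and $v\ge0.14$ on $[t-L,t+L]$. Then regular agents have home~$0$ and age at least $L/2$ throughout $[t-1,t+L]$. On that interval, Proposition~\ref{prop:drift}(ii) gives
\begin{equation}\label{eq:critical}
\kappa\le\frac{2A+2}L,\qquad\text{drift of }X\ \ge\ \frac{m\alpha}{400}-\frac{4A}LX .
\end{equation}

The next claim says that $p$ has no approximate local maximum above~$\theta_0$.

\begin{claim}\label{cl:nomax}
W.h.p., the following holds for all $\theta=2^j\theta_0<0.35$ with $j\ge0$, where $L:=\Lambda\theta^{-1/3}$. If the phase covers $[0,4T]$, $p_r\ge\theta$ and $[r-2L,r+2L]\subseteq[T/4,4T]$, then $p>2\theta$ somewhere in $[r-2L,r+2L]$.
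\end{claim}
\begin{proof}
Let $t:=\lceil r\rceil$ and $L':=L/(100A)$. Call an agent \emph{wary} if it is regular and has at least two activations with $U_1\le\theta/2$ in $[t,t+L']$. Non-risky activations with $U_1\le\theta/2$ occur at rate at least $\theta/4$. Having two of them in $[t,t+L']$ is independent of Conditions 1 and~2. Condition~3 fails with probability at most $Ce^{-cL}$, while $\theta L'\ge L^{-3}$. Hence an agent is wary with probability at least $c\min\{1,\theta L'\}^2$. Since $n\theta^{4/3}\ge n^{4\eps/3}$, the expected number of wary agents is $n^{\Omega(1)}$. By the Chernoff bound, w.h.p.\ their fraction is at least $c\min\{1,\theta L'\}^2$ for all $t$ and~$\theta$.

Suppose now that $p\le2\theta$ on $[r-2L,r+2L]$. On this interval, the last term of \eqref{eq:fine} is $O(\sqrt{\theta nL}\,\ln^5n)=o(\theta n)$. By \eqref{eq:critical}, the negative part of the drift of $X$ integrates to at most $(2L'+1)\cdot8A\theta n/L\le\theta n/5$ over $[r,t+2L']$. So \eqref{eq:fine} gives $p\ge\theta/2$ on $[r,t+2L']$.

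Consequently, every wary agent makes two records during $[t,t+L']$. If $a_0\ge L/2\ge A$ is its age at time $t$, then $d_2\ge a_0$ afterwards. By Condition~3, an activation at any time in $[t+L',t+2L']$ would bring its age to at most $a_0+L/2\le2a_0$. A low sample would therefore trigger its alarm. Thus $\alpha\ge c\min\{1,\theta L'\}^2$ on $[t+L',t+2L']$, and the drift of $X$ integrates there to at least
\[
cn\min\{L',\theta^2L'^3\}-\frac{\theta n}5\ \ge\ \Big(\frac{c\Lambda}{100A}-\frac15\Big)\theta n\ \ge\ 5\theta n .
\]
By \eqref{eq:fine}, $X$ increases by more than $2\theta n$, which is a contradiction.
\end{proof}

Suppose that the phase covers $[0,4T]$, and that $p_r\ge\theta_0$ for some $r\in[T/2,7T/2]$. Applying Claim~\ref{cl:nomax} repeatedly gives times at which $p$ exceeds $2\theta_0,4\theta_0,\dots$, and eventually $0.35$. They are all within $O(\theta_0^{-1/3})=o(T)$ of $r$, which is impossible during the phase. So if the phase covers $[0,4T]$, then $p<\theta_0$ on $[T/2,7T/2]$. In that case \eqref{eq:critical} holds on $[t,t+T]$, with $t:=\lceil2T\rceil$, $\theta:=\theta_0$ and $L:=T$.

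It remains to show that $X$ cannot stay this small. Let $\sigma$ be the first time from $t$ on at which the configuration is final, or $p\ge\theta_0$, or \eqref{eq:critical} fails for $L=T$. Let $\lambda^+$ and $\lambda^-$ be the rates of upward and downward jumps of~$X$. On $[t,\sigma)$,
\[
\lambda^+\ge\big(m(1-\kappa)-X\big)(p-\delta p^2)\ge X/2 .
\]
Also, $\lambda^+\ge1$ if $X=0$, because the configuration is not final. Define $\psi(0):=0$ and $\psi(j)-\psi(j-1):=\sum_{i=1}^j1/i$. On $[t,\sigma)$, the drift of $\psi(X)$ is
\[
\frac{\lambda^+}{X+1}+(\lambda^+-\lambda^-)\sum_{i=1}^X\frac1i\ \ge\ \frac14-O\Big(\frac{\theta_0n\ln n}T\Big)\ \ge\ \frac15 .
\]
Since $\psi(j)=O(\theta_0n\ln n)$ for $j\le\theta_0n+1$, optional stopping gives $\E[\sigma-t]=O(\theta_0n\ln n)=O(Tn^{-\eps}\ln n)$. Hence $\sigma\le t+T$ w.h.p. If the phase covers $[0,4T]$, the configuration at time $\sigma$ must then be final.
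\end{proof}

\subsection{A Long Phase Is Followed by a Longer One}

\begin{lemma}\label{lem:descent}
Start from a $D$-ready configuration, with $D_0\le D\le\ln^2n$.
\begin{itemize}
\item[(a)] With probability at least $1/2$, $p\le0.66$ throughout $[0,3D]$.
\item[(b)] If $z=0$ and $D=\ln^2n$, then with probability at least $1/2$ the configuration is final at time $3n^{1/4}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $B:=A/4$. Let $t_1:=3D$ in case (a), and $t_1:=3n^{1/4}$ in case (b). Let $\sigma$ be the first time $t\ge B/4$ at which $p_t\ge t^{-4}$. We will show that $\Pr[\sigma\le t_1]\le1/4$.

\paragraph*{Up to time $B$.}
We have $D\ge A$. So w.h.p., all but a fraction $Ce^{-cA}$ of the agents start with home~$1$ or with age less than $A/4$, and are activated at most $A/2$ times in $[0,B]$. Until time $B$, these agents adopt $0$ on every low sample. Hence $\alpha\le Ce^{-cA}$ and $\kappa\ge1/2$. Also $v\le-0.09$ on $[0,B]$ w.h.p., because $\gamma B$ is small. By Propositions~\ref{prop:drift}(iii) and~\ref{prop:noise}, w.h.p.\ $p$ stays below $0.66$, and
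\[
p_t\le e^{-t/800}+Ce^{-cA}+C\delta+o(1)\qquad(t\le B).
\]
For $A$ and $\ell$ large, this is at most $B^{-5}$ on $[B/4,B]$. Therefore $\Pr[\sigma\le B]=o(1)$ and $\E[B^4p_B]\le1/B+o(1)$.

\paragraph*{After time $B$.}
Fix $t\ge B$. Call an agent \emph{typical} if it starts with home~$1$ or with age less than $t/4$, has at most $1.1t$ activations in $[0,t]$, and has at least $0.7t$ activations in $[t/4,t]$. The expected fraction of atypical agents is at most $Ce^{-ct}+Ce^{-cD}$. If a typical agent were activated at time $t$ with a low sample, its new age would satisfy $a<1.4t$. Any record dating from before time $t/4$ would then be erased, or be at most $a-0.7t<a/2$. Its alarm could thus fire only if it has made two records in $[t/4,t]$ (when $y=0$), or at least one (when $y=1$).

On the event $t<\sigma$, a record made with home~$0$ at a time $r\in[t/4,t]$ requires $U_1\le r^{-4}$. The number of such activations of an agent is Poisson with mean at most $Ct^{-3}$. It follows that
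\begin{equation}\label{eq:alarm}
\E[\alpha_t\ind_{t<\sigma}]\le Ct^{-6}+Ce^{-cD}.
\end{equation}
Moreover, except with probability $e^{-\Omega(n)}$, at least half of the agents are typical and have no such activation. In that case, if $t<\sigma$, then $\kappa_t\ge\frac12\min\{1,A/(1.4t)\}\ge5/t$, and by Proposition~\ref{prop:drift}(iv) the drift of $t^4p_t$ is at most $t^4(\alpha_t+z/n)$. In the exceptional case, this drift is still at most $Ct^4$.

Since $\sigma^4p_\sigma\ge1$, optional stopping between $B$ and $\sigma\wedge t_1$, together with \eqref{eq:alarm}, gives
\[
\Pr[\sigma\le t_1]\le\frac1B+\int_B^{t_1}t^4\Big(Ct^{-6}+Ce^{-cD}+\frac zn\Big)dt+o(1)
\le\frac CB+t_1^5\Big(Ce^{-cD}+\frac zn\Big)+o(1).
\]
In both cases this is at most $1/4$, because $B$ and $D_0$ are large. This proves~(a).

In case (b), $\sigma>t_1$ implies $X=0$ throughout $[2n^{1/4},3n^{1/4}]$. In a non-final configuration with $X=0$, the value of $X$ increases at rate at least~$1$. So the probability that $\sigma>t_1$ and the configuration at time $t_1$ is not final is at most $\exp(-n^{1/4})$.
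\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start from any configuration, and let $D_j:=\min\{2^jD_0,\ln^2n\}$. Except with probability $n^{-\Omega(1)}$, the conclusions of Lemma~\ref{lem: phases} hold, and so does that of Lemma~\ref{lem:short} for each of the first $\ln n$ phases. Let $G_j$ be the event that, by time $5T(j+2)$, either the configuration is final, or phase number $j+2$ has ended in a $D_j$-ready configuration. Here ``ready'' is understood with the opinions exchanged after a $0$-phase.

By Lemma~\ref{lem:escape} and Lemma~\ref{lem:phases}(b,d), $\Pr[G_0]\ge1/3-n^{-\Omega(1)}$. Suppose that a $1$-phase ends in a $D_j$-ready configuration. By the strong Markov property and Lemma~\ref{lem:descent}(a), with probability at least $1/2$ no $1$-phase begins during the next $3D_j$ time units. By Lemma~\ref{lem:phases}(a), the $0$-phase that follows then lasts at least $3D_j-400\ge D_{j+1}$. With Lemma~\ref{lem:phases}(d), we obtain
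\[
\Pr[G_{j+1}]\ge\Pr[G_j]/2-n^{-\Omega(1)}.
\]
After $O(\log\log n)$ steps, $D_j=\ln^2n$. After at most one more step of the same kind, the phase that has just ended is a $(1-z)$-phase, and Lemma~\ref{lem:descent}(b) applies.

So from any configuration, a final one is reached within time $O(T\log\log n)$ with probability at least $(\ln n)^{-C}$. Repeating this $(\ln n)^{C+1}$ times, a final configuration is reached by time $n^{1/4+3\eps}$ with probability at least $1-1/n$. The protocol does not depend on $\eps$, which can be taken arbitrarily small.
\end{proof}

\section{Discussion and Future Works}

For passive, asynchronous and size-oblivious agents, memory lowers the time exponent of bit-dissemination from $1$ to $1/4$, and no further. A group that needs to be faster must rely on something outside this model, such as synchrony, information about its size, or signals other than opinions.

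Two questions remain open here. First, $\prot^\star$ uses unbounded counters, and we have not tried to make its constants small. For a fixed finite set of states, the best exponent in the sequential setting lies between $1/4$ and the value $1$ of the Voter dynamics. We do not know whether a finite automaton can do better than~$1$.

Second, our lower bound does not cover the parallel setting, in which the question of~\cite{DV} on constant memory was posed. The proof of Theorem~\ref{thm:notrap} uses asynchrony twice: a minority can shrink only at a bounded rate, and isolated agents lose track of time (Proposition~\ref{prop:blur}). Both facts fail when all agents are activated together.

\appendix

\section{Probabilistic Tools}\label{app:tools}

Let $S$ be a sum of $m$ independent random variables with values in $[0,1]$. Hoeffding's bound states that $S$ exceeds $\E S+x$, or falls below $\E S-x$, each with probability at most $e^{-2x^2/m}$. We use the Chernoff bounds $\Pr[S\le\E S/2]\le e^{-\E S/8}$, $\Pr[S\ge2x]\le e^{-x/3}$ for $x\ge\E S$, and $\Pr[S\ge x]\le2^{-x}$ for $x\ge6\E S$. For $p<q<1$, we also use
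\[
\Pr[\mathrm{Binomial}(\ell,p)\ge q\ell]\le\Big[\Big(\frac pq\Big)^q\Big(\frac{1-p}{1-q}\Big)^{1-q}\Big]^\ell .
\]

\begin{theorem}[Bernstein's inequality for martingales, see {\cite[Lemma 2.1]{vdG}}]\label{thm:freedman}
Let $N_t$ be the compensated sum of the jumps of a process whose jumps have size at most $J$ and occur at rate at most $\lambda$. For all $t,x>0$,
\[
\Pr\Big[\sup_{s\le t}|N_s|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2\lambda J^2t+2Jx}\Big).
\]
\end{theorem}

\begin{theorem}[Time change, see {\cite[Chapter II]{Br}}]\label{thm:timechange}
A counting process with bounded intensity $\lambda_s$ can be written as $\Pi(\int_0^t\lambda_s\,ds)$, where $\Pi$ is a unit Poisson process on an extension of the probability space.
\end{theorem}

\section{Missing Proofs}\label{app:escape}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Let $\theta:=n^{-2/3}$. Consider a second, primed, process with the same initial configuration, in which the probability of adopting~$1$ on a mixed sample is increased by~$\theta$. In $\prot^\star$ this probability lies in $[3/32,29/32]$, so each activation contributes $O(\theta^2)$ to the relative entropy between the two processes. Up to time $\ln^2n$, the total is $O(n\theta^2\ln^2n)=o(1)$. By Pinsker's inequality, the two laws are at total variation distance $o(1)$. It is therefore enough to find a coupling in which, with probability at least $0.9$, one of $p,p'$ leaves $(0.28,0.72)$ by time $\ln^2n$.

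Use the same activation times and uniform variables in both processes. Let $d:=p'-p$. Let $H$ be the fraction of non-source agents whose two states have differed at some time. Let $mJ$ be the number of preference updates made so far with $y\ne y'$. Then $|d|\le H$ and $|v'-v|\le J$. The drift of $H$ is at most $\ell|d|+\theta$, and the drift of $J$ is $\gamma|d|$.

Suppose that $p,p'\in(0.28,0.72)$. The error term in Proposition~\ref{prop:drift}(i) is an average, over the agents, of functions $e(q,p)$ of their state and of~$p$. Each $e(q,\cdot)$ is a combination, with bounded coefficients, of the binomial probabilities of the non-mixed samples. Hence $|e|\le C\delta$ and $|\partial e/\partial p|\le C\ell\delta$. It follows that
\[
\text{drift of }d\ \ge\ \frac d8-\frac J4+\frac\theta2-C\ell\delta H .
\]
Define $Y:=d+\theta$ and $Z:=Y-8J-H/(100\ell)$, so that $Z_0=\theta$. While $Z>0$, we have $Y\ge Z$, $J\le Y/8$, $H\le100\ell Y$ and $|d|\le Y+\theta$. Thus
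\[
\text{drift of }Z\ \ge\ \frac{Y-\theta}8-\frac Y{32}+\frac\theta2-C\ell^2\delta Y-8\gamma(Y+\theta)-\frac{Y+2\theta}{100}\ \ge\ \frac{Y+\theta}{20}.
\]
The process $Z$ jumps by $O(1/n)$, at rate at most $m(H+\ell|d|+\theta)=O(n(Y+\theta))$. While $Z\ge\theta/100$, a Taylor expansion gives
\[
\text{drift of }\frac1Z\ \le\ -\frac{Y+\theta}{20Z^2}+O\Big(\frac{Y+\theta}{nZ^3}\Big)\ \le\ -\frac1{40Z}.
\]
Stop when $Z<\theta/100$, or when one of $p,p'$ leaves $(0.28,0.72)$. The stopped process $e^{t/40}\theta/Z_t$ is a non-negative supermartingale that starts at~$1$. So we stop for the first reason with probability at most $1/100$. Since $Z\le2$, the probability that we have not stopped by time $\ln^2n$ is at most $(2/\theta)e^{-(\ln^2n)/40}=o(1)$. This completes the proof of Lemma~\ref{lem:escape}.
\end{proof}

\end{document}
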